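\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\out}{\mathit{out}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tar}{\mathit{tar}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Scale}{\mbox{\sc Scale}}
\newcommand{\Challenge}{\mbox{\sc Challenge}}

\title{Exact strategy recovery for multi-objective\\ Mean-Payoff Games is highly uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
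\maketitle

\begin{abstract}
\noindent
We consider Mean-Payoff Games (MPGs) on finite graphs with several cost functions. The minimizer may randomize, and she wants to bound the \emph{expected} limiting average of every cost, whatever her opponent does. The \emph{strategy recovery} problem asks for an exactly optimal strategy when the values of all vertices are given. For one cost function, Dorfman and Zwick showed that this is as hard as solving the game, but both tasks are now known to take polynomial time. We show that with several cost functions the gap between values and strategies is real. There is a single game with six cost functions in which all values are explicit, the maximizer has a known positional optimal strategy, and the minimizer has optimal strategies, each of which computes a $\Pi^1_1$-complete set. In particular, each of them decides the truth of every sentence of arithmetic.

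\medskip\noindent
More generally, MPGs with four cost functions simulate all infinite games with effective $\Pi^0_3$ winning conditions. For turn-based stochastic games with several \emph{reachability} objectives, the same construction gives exact characterizations. With four or more targets, deciding whether a vector of probabilities is exactly achievable is $\Sigma^1_1$-complete. A subset of $[0,1]^k$ is a rational affine slice of the achievable set of such a game if and only if it is convex and~$\Sigma^1_1$. Thus the achievable set of a finite game need not be Borel.
\end{abstract}

\section{Introduction}\label{S-intro}

The values of a game tell a player what she can get. In a discounted game they also tell her how to get it, as she only has to make moves that preserve them. This remains true with several objectives. The value of a vertex is then a convex set of vectors, and if these sets are given as polyhedra, a finite-memory strategy can be assembled from their extreme points. (See \cite{CKSW13}.)

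Under a limiting average objective, value-preserving moves are not enough. Andersson and Miltersen~\cite{AM09} asked how hard it is to \emph{recover} optimal strategies from values in this case. Mamino~\cite{Mamino17}, for stochastic games, and Dorfman and Zwick~\cite{DZ26}, for deterministic \emph{Mean-Payoff Games (MPGs)}, proved that recovery is polynomial time equivalent to solving the game. Dorfman and Zwick also proved that an optimal strategy of the opponent does not help. OpenAI has since obtained polynomial time algorithms for these games (see the exposition of Fearnley~\cite{Fearnley26}), so all these problems turn out to be easy.

We show that with several cost functions, recovery is unconditionally impossible. A \emph{$d$-MPG} is an MPG whose edge costs lie in~$\QQ^d$. Player~$0$, the minimizer, may randomize. She \emph{achieves} a vector~$y$ if, against every strategy of player~$1$, the expected limiting average of the $i$-th cost is at most~$y_i$, for every~$i$. The \emph{value} of a vertex is the closure of the set of vectors achievable from it. If this set is $y+\RR^d_{\ge0}$, we say that the value is~$y$, and call a strategy that achieves~$y$ \emph{optimal}. Our main result is the following:

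\begin{theorem}\label{T-recover}
There are a $6$-MPG and a vertex $u$ in it with the following properties.
\begin{enumerate}
\item The value of $u$ is $0$. The value of every vertex is an explicitly given rational polyhedron with at most two extreme points.
\item Both players have optimal strategies from $u$. That of player~$1$ is explicit and positional.
\item Every optimal strategy of player~$0$ from $u$ computes a $\Pi^1_1$-complete set.
\end{enumerate}
\end{theorem}

Thus no optimal strategy of player~$0$ is computable, even with an oracle for the halting problem or for any other hyperarithmetic set. The difficulty lies entirely in exact optimality. For every $\varepsilon>0$, a simple stationary randomized strategy comes within~$\varepsilon$ of the value of this game.

Theorem~\ref{T-recover} comes from a general simulation. In an \emph{effective $\Pi^0_3$ game}, two players alternately choose bits forever, and the winning condition of player~$0$ has the form $\forall\exists\forall$, with number quantifiers and a computable predicate.

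\begin{theorem}\label{T-games}
Given an effective $\Pi^0_3$ game $\Gamma$, we can compute a $4$-MPG and a vertex from which~$0$ is achievable if and only if player~$0$ wins~$\Gamma$. With six cost functions, we can also make the value of this vertex~$0$, and output the values of all vertices and an optimal strategy of player~$1$ from this vertex.
\end{theorem}

The most studied multi-objective games are turn-based stochastic games in which player~$0$ wants to reach each of $d$ targets with at least a prescribed probability~\cite{CFKSW13}. For these games our lower bounds are tight. Here $\Sigma^1_1$ denotes the class of effectively analytic sets.

\begin{theorem}\label{T-reach}
The following hold for turn-based stochastic games with reachability objectives, rational data and randomized strategies.
\begin{enumerate}
\item For every fixed $d\ge4$, deciding whether a rational vector is achievable in a game with $d$ targets is $\Sigma^1_1$-complete.
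\item For every computable tree $T\subseteq\NN^*$ there are a game with four targets and a rational vector~$p$ such that every strategy that achieves~$p$ computes an infinite path of~$T$, and every infinite path of~$T$ computes a strategy that achieves~$p$.
\item A set $S\subseteq[0,1]^k$ is convex and $\Sigma^1_1$ if and only if there are a game with $k+4$ targets and an injective rational affine map $\iota$ such that $S=\{y\in[0,1]^k \mid \iota(y)\text{ is achievable}\}$.
\end{enumerate}
\end{theorem}

With one objective, stochastic games with discounted, reachability and limiting average objectives are polynomial time equivalent~\cite{AM09}. With four, they are not even Turing equivalent.

\begin{corollary}\label{C-strict}
With four objectives, the achievability problems for discounted games, for stochastic reachability games and for MPGs have strictly increasing Turing degrees.
\end{corollary}

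The closest earlier work is that of Chen, Forejt, Kwiatkowska, Simaitis and Wiltsche~\cite{CFKSW13}. They showed that achievability for reachability objectives is PSPACE-hard and may require infinite memory. By storing counters in expected payoffs, they proved that it is undecidable when player~$0$ is restricted to \emph{deterministic} strategies. They left the randomized case open. Brenguier and Forejt~\cite{BF16} proved decidability for stopping games with two objectives, and Ashok et al.~\cite{ACKWW20} showed that the values of multi-objective reachability games can be approximated. If the bounds in a $d$-MPG must hold on every play, and not in expectation, the problem is only co-NP-complete~\cite{VCDHRR15}. Winning strategies of high complexity are classical in games with infinitely many positions~\cite{Blass72}. High undecidability is also known for finite stochastic games with branching-time objectives, which impose probability constraints after every history~\cite{BBFK06}. In our games the graph is finite, and only four or six expectations are constrained, all at the initial vertex.

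A simulation of a counter machine that stops with a fixed probability in each step may prove undecidability, but it cannot prove any of the three theorems. By compactness, achievability in a stopping game is in~$\Pi^0_1$. We need a simulation that goes on forever with positive probability, and that player~$0$ nevertheless cannot corrupt by randomizing.

\subsection*{Paper organization}

Section~\ref{S-prelim} contains the definitions and the classical facts that we use, and Section~\ref{S-overview} outlines the construction. Section~\ref{S-transform} describes a transformation that makes all values known, and two gadgets. Section~\ref{S-counter}, the main part of the paper, reduces games played on counter machines to MPGs. Section~\ref{S-pi3} proves Theorems~\ref{T-recover} and~\ref{T-games}, and Section~\ref{S-reach} proves Theorem~\ref{T-reach}. Section~\ref{S-examples} gives some examples and proves Corollary~\ref{C-strict}. We end in Section~\ref{S-concl} with remarks and open problems.

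\section{Multi-objective Mean-Payoff Games}\label{S-prelim}

\begin{definition}[$d$-MPGs]
A \emph{$d$-MPG} $G=(V,V_0,V_1,E,c)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of~$V$ into the vertices $V_0$ of player~$0$ and $V_1$ of player~$1$, and costs $c:E\to\QQ^d$. A \emph{play} is an infinite walk $u_0u_1\ldots$, in which the owner of $u_j$ chooses $u_{j+1}$. Its \emph{outcome} is the vector $\out\in\RR^d$ given by
\[ \out_i \;=\; \limsup_{N\to\infty}\frac1N\sum_{j<N}c_i(u_j\to u_{j+1}) \;. \]
A \emph{sink of cost $y$} is a vertex whose only outgoing edge is a self-loop of cost $y$.
\end{definition}

\begin{definition}[Strategies and weights]
A \emph{history} is a finite walk from the initial vertex. A strategy~$\sigma$ of player~$0$ maps each history that ends in~$V_0$ to a distribution on the successors of its last vertex. A strategy~$\tau$ of player~$1$ maps each history that ends in~$V_1$ to a successor. The \emph{weight} $\mu_\sigma(h)$ of a history~$h$ is the product of the probabilities that $\sigma$ gives to the moves of player~$0$ in~$h$.
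\end{definition}

If $\tau$ is consistent with~$h$, the play begins with~$h$ with probability $\mu_\sigma(h)$. Player~$1$ always responds to a fixed~$\sigma$, so allowing him to randomize would change nothing. Vectors are compared coordinatewise.

\begin{definition}[Values]
A strategy $\sigma$ \emph{achieves} $y\in\RR^d$ from~$u$ if $\EE_u^{\sigma,\tau}[\out]\le y$ for every~$\tau$. The \emph{value} $\val_G(u)$ is the closure of the set of vectors achievable from~$u$. If $\val_G(u)=y+\RR^d_{\ge0}$, we say that $u$ has value~$y$. In this case $\sigma$ is \emph{optimal} if it achieves~$y$, and $\tau$ is \emph{optimal} if $\EE_u^{\sigma,\tau}[\out]\ge y$ for every~$\sigma$.
\end{definition}

A \emph{stochastic reachability game} has no costs. It has, in addition to $V_0$ and~$V_1$, chance vertices with rational transition probabilities, and absorbing targets $t_1,\ldots,t_d$. A strategy~$\sigma$ achieves $p\in\RR^d$ if $\Pr^{\sigma,\tau}[\text{reach }t_i]\ge p_i$ for all $i$ and~$\tau$.

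A strategy \emph{computes} an object if the object is computable from any oracle that returns the probabilities of the strategy to any requested precision. A \emph{tree} is a prefix-closed set of finite sequences. We use the following classical facts. (See, e.g., \cite{Moschovakis09,Rogers67}.)

\begin{theorem}\label{T-classical}\mbox{}
\begin{enumerate}
\item There is a uniformly computable sequence of trees $T_n\subseteq\NN^*$ for which the set $\WF=\{n \mid T_n\text{ has no infinite path}\}$ is $\Pi^1_1$-complete. The set $\WF$ computes every hyperarithmetic set, including the set of true sentences of arithmetic, and is not hyperarithmetic.
\item There is a computable tree that has infinite paths, none of which is hyperarithmetic.
\item A set $S\subseteq[0,1]^k$ is $\Sigma^1_1$ if and only if there is a computable tree $T$ over the alphabet $\{0,1\}^k\times\NN$ such that $S$ is the set of the sums $\sum_{t\ge1}2^{-t}g_t$, taken over the infinite paths $(g_1,n_1)(g_2,n_2)\ldots$ of~$T$. There is a $\Sigma^1_1$ subset of $[0,1]$ that is not Borel.
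\end{enumerate}
\end{theorem}

\begin{definition}[Effective $\Pi^0_3$ games]\label{D-pi3}
Let $f:\{0,1\}^*\to\NN$ be a computable function, given by a program. In the game $\Gamma_f$, the players alternately append bits to a string. Player~$0$ wins if $f(\alpha_t)\to\infty$, where $\alpha_t$ is the string after $t$ moves.
\end{definition}

This is a normal form for effective $\Pi^0_3$ conditions. Indeed, any such condition can be effectively rewritten as ``for every $j$, there are only finitely many $t$ with $R(j,\alpha_t)$'', where $R$ is computable. We then let $f(\alpha)$ be the least $j$ smaller than the length of~$\alpha$ for which $R(j,\alpha)$ holds, or the length of~$\alpha$ if there is no such~$j$. By a theorem of Davis~\cite{Davis64}, one of the players has a deterministic winning strategy in~$\Gamma_f$.

\section{Overview}\label{S-overview}

Theorems~\ref{T-recover} and~\ref{T-games} follow from the chain of reductions
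\[ \text{$\Pi^0_3$ games} \longrightarrow \text{counter games} \longrightarrow \text{$4$-MPGs} \longrightarrow \text{$6$-MPGs with known values}\;. \]
The middle reduction is the main one. It has three ingredients.

\begin{enumerate}
\item The coordinates of every outcome sum to at least~$1$, and those of the target vector sum to exactly~$1$. Player~$0$ thus has no slack. After each history she owes a precise vector, her \emph{debt}. She splits the debt among her moves, and player~$1$ may demand the whole debt after any one of his moves. By moving to a sink with some probability she pays off a multiple of its cost. We use this to make her multiply a coordinate of the debt by a constant smaller than~$1$.

\item The counters of a machine are encoded by a number $x\in(0,1]$, and the debt is $s\cdot(1,x,x^2,0)$. Player~$1$ can verify that a debt is a nonnegative combination of vectors of this form. As a parabola is strictly convex, splitting the debt cannot change~$x$.

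\item The number $x$ also contains a clock, and so it tends to~$0$ geometrically. The machine is simulated without touching the first coordinate~$s$. The probabilities spent in its steps therefore add up to less than~$1$, and the simulation goes on forever with positive probability. On these infinite plays the limiting average cost has to be exactly right, and this enforces the winning condition.
\end{enumerate}

For reachability objectives, the play has to end almost surely. We then let player~$0$ halve~$s$ whenever the machine extends a path in a tree, and at no other time.

Debts are a weighted form of the promised continuation payoffs of repeated games~\cite{APS90}, which are also used in~\cite{CFKSW13,CKSW13}. The encoding of counters by prime powers is due to Minsky~\cite{Minsky67}. A parabola was used to put the configurations of a machine in convex position by Monniaux~\cite{Monniaux19}, in the context of program invariants. The last reduction in the chain combines the edge splitting and escape edges of Dorfman and Zwick~\cite{DZ26} with a gadget modeled on gradual exchange protocols~\cite{EGL85}.

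\section{Game transformations}\label{S-transform}

\subsection{Making all values known}

We give player~$0$ an escape that is almost as good as anything she could hope for, but that she cannot use when she has to be exact.

Let $G$ be a $d$-MPG with initial vertex~$u$ and with costs in $[-M,M]^d$. Define two vectors in~$\RR^{d+2}$ by $\beta=(-M,\ldots,-M,0,0)$ and $\Delta=(0,\ldots,0,1,-1)$. The $(d+2)$-MPG $G'$ is constructed as follows.
\begin{itemize}
\item Each edge $e$ of $G$ is split into two edges of cost $(c(e),0,0)$. The middle vertex belongs to player~$0$ and has an \emph{escape} edge to a new vertex~$q_1$.
\item There is a cycle $q_1\to p_1\to q_2\to p_2\to q_1$ whose edges cost $\beta+(0,\ldots,0,1,1)$. The vertices $q_1,q_2$ belong to player~$1$ and have edges to a sink of cost~$\beta$. The vertices $p_1,p_2$ belong to player~$0$ and have edges to sinks of costs $\beta+\Delta$ and $\beta-\Delta$, respectively.
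\item The initial vertex $u'$ belongs to player~$1$. It has an edge to~$u$ and an edge to a sink of cost~$0$.
\end{itemize}
Edges whose costs were not specified have cost $0$.

\begin{lemma}\label{L-known}
In $G'$, the value of a sink is its cost, and the value of $u'$ is~$0$. The values of $p_1$ and~$p_2$ are $\conv\{\beta,\beta+\Delta\}+\RR^{d+2}_{\ge0}$ and $\conv\{\beta,\beta-\Delta\}+\RR^{d+2}_{\ge0}$. All other vertices have value~$\beta$. Moving from~$u'$ to the sink is optimal for player~$1$. Every strategy that achieves~$0$ from~$u$ in~$G$ computes an optimal strategy of player~$0$ from~$u'$ in~$G'$, and vice versa.
\end{lemma}

\begin{proof}
Let $0<\varepsilon<\frac12$. Starting from $q_1$, let player~$0$ move to the sink with probability $\varepsilon$ at~$p_1$, and with probability $\varepsilon/(1-\varepsilon)$ at~$p_2$. The play reaches a sink almost surely. Each full round gives the same probability to $\beta+\Delta$ and to $\beta-\Delta$, and an interrupted round creates an imbalance of at most~$\varepsilon$. She therefore achieves $\beta+(\varepsilon,\ldots,\varepsilon)$. The same holds from~$q_2$, by symmetry, and from every original or middle vertex, by escaping. From all these vertices, player~$1$ ensures $\out\ge\beta$ by leaving the cycle at his first opportunity. Their value is thus~$\beta$. The claims about $p_1$, $p_2$ and~$u'$ follow, as $\beta\le0$.

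We next show that every strategy from $q_1$ allows player~$1$ to make the expectation of one of the last two coordinates positive. Let $\alpha_j$ be the probability that player~$0$ leaves the cycle at her $j$-th opportunity, if player~$1$ has not left it earlier. If he leaves just after this opportunity, the expectations of the last two coordinates are $\pm(\alpha_1-\alpha_2+\cdots+(-1)^{j-1}\alpha_j)$. If these vanish for every~$j$, then all the $\alpha_j$ are~$0$. He then stays on the cycle forever, and both coordinates are~$1$.

Suppose that a strategy escapes with positive probability after a history~$h$ from~$u'$ of positive weight. Player~$1$ follows~$h$, responds to this escape as above, and responds to any other escape by leaving the cycle at once. One of the last two coordinates then has a positive expectation. Hence an optimal strategy never escapes. Strategies that never escape correspond to strategies in~$G$, and splitting edges does not change limiting averages.
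\end{proof}

\subsection{Keeping track of debts}

Let $e_1,\ldots,e_d$ be the unit vectors of $\RR^d$. The \emph{mass} of a vector $m$ is $|m|=\sum_i m_i$. (This is a linear function, not a norm.) A $d$-MPG is \emph{normalized} if the cost of each sink has mass~$1$, and each edge that is not the loop of a sink costs either $e_1$ or $2e_1$. Edges of the second kind are called \emph{penalty} edges. A play that does not reach a sink has outcome $(1+\theta)e_1$, where $\theta$ is the upper density of its penalty edges. Hence
\begin{equation}\label{E-mass}
|\out|\ge1\;,\quad\text{with equality if and only if the play reaches a sink or $\theta=0$.}
\end{equation}

\begin{definition}[Ledgers]
A \emph{ledger} in a normalized game assigns to each history $h$ a \emph{debt} $m(h)\in\RR^d$, which is either $0$ or of positive mass, such that:
\begin{enumerate}
\item If $h$ ends in $V_0$, then $m(h)=\sum_v m(hv)$, where $v$ ranges over the successors.
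\item If $h$ ends in $V_1$, then $m(h)=m(hv)$ for every successor $v$.
\item If $h$ ends in a sink of cost $y$, then $m(h)=|m(h)|\,y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{L-ledger}
Suppose that $\sigma$ achieves $y$ from $u$ in a normalized game, where $|y|=1$. Then there is a ledger with $m(u)=y$ and $|m(h)|=\mu_\sigma(h)$ for all~$h$. Furthermore, for every $\tau$ we have $|\out|=1$ almost surely.
\end{lemma}

\begin{proof}
Let $F_i(h)$ be the supremum over $\tau$ of the expectation of $\out_i$ when the play is continued from~$h$ according to $\sigma$ and~$\tau$. By~\eqref{E-mass}, $|F(h)|\ge1$ for every~$h$. As $F(u)\le y$, we get $F(u)=y$.

Suppose that $|F(h)|=1$. If $h$ ends in~$V_0$, then $F(h)$ is the $\sigma(h)$-average of the vectors $F(hv)$, since player~$1$ may choose his continuation separately for each~$v$. Thus $|F(hv)|=1$ for every move of positive probability. If $h$ ends in~$V_1$, then $F(hv)\le F(h)$ and $|F(hv)|\ge1$, so $F(hv)=F(h)$. By induction, $|F(h)|=1$ whenever $\mu_\sigma(h)>0$, and $m(h)=\mu_\sigma(h)F(h)$ is the required ledger. The last claim follows from~\eqref{E-mass} and $\EE\,|\out|\le|y|=1$.
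\end{proof}

Conversely, a ledger with $m(u)=y$ and $|y|=1$ defines a strategy~$\sigma_m$, which moves from $h$ to~$hv$ with probability $|m(hv)|/|m(h)|$, and arbitrarily if $m(h)=0$. The weight of~$h$ under $\sigma_m$ is $|m(h)|$. Let $h_N$ denote the history after $N$ moves.

\begin{lemma}\label{L-converse}
Suppose that for every $\tau$ the random vectors $m(h_N)/|m(h_N)|$ are uniformly bounded and converge almost surely to $\out$. Then $\sigma_m$ achieves~$y$.
\end{lemma}

\begin{proof}
The expectation of $m(h_N)/|m(h_N)|$ is the sum of $m(h)$ over the histories of $N$ moves that are consistent with~$\tau$. By induction on $N$, this sum is~$y$. Bounded convergence gives $\EE[\out]=y$.
\end{proof}

\subsection{Scaling a register}

From now on $d=k+4$, where $k\ge0$. The case $k=0$ suffices for everything except Theorem~\ref{T-reach}(3). We write vectors of $\RR^d$ in the form
\[ \langle s,a,b,w;o\rangle \;=\; se_1+ae_2+be_3+we_4+\sum_{j=1}^k o_j\,(e_{4+j}-e_1) \;. \]
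The mass of this vector is $s+a+b+w$. We call $s,a,b,w$ \emph{registers} $1,2,3,4$. Register~$4$ is used as scratch space. We call $o\in\RR^k$ the \emph{output part}. Let
\[ B \;=\; \{\, m=\langle s,a,b,w;o\rangle \mid s,a,b,w\ge0 \text{ and } 0\le o_j\le 2|m| \text{ for all } j \,\}\;, \]
and let $B_r$ be the set of vectors of $B$ whose register $r$ is $0$.

If $K\subseteq B$ is a nonzero rational polyhedral cone, then its vectors of mass~$1$ form a rational polytope. A \emph{check for $K$} is a vertex of player~$1$ with two outgoing edges. One of them continues the game. The other leads to a new vertex of player~$0$, whose successors are sinks with the extreme points of this polytope as costs. In every ledger, the debt at the check lies in~$K$. Conversely, every debt in~$K$ can be split among these sinks.

Let $r\in\{1,2,3\}$, let $0<\lambda<1$ be rational, and let $Z\subseteq\QQ^k$ be finite and nonempty. Let $\gamma=(1+\lambda)/2$, so that $1-\gamma=\gamma-\lambda>0$. The gadget $\Scale(r,\lambda,Z)$ is a path of five vertices:
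\begin{enumerate}
\item A check for $B_4$.
\item A vertex of player~$0$, with an extra edge to a sink of cost $(e_r-\gamma e_4)/(1-\gamma)$.
\item A check for $B_r$.
\item A vertex of player~$0$, with an extra edge, for each $z\in Z$, to a sink of cost
\[ (\gamma e_4-\lambda e_r+\langle0,0,0,0;z\rangle)/(\gamma-\lambda)\;. \]
\item A check for $B_4$.
\end{enumerate}
All these sinks have costs of mass $1$. We omit $Z$ when $Z=\{0\}$.

\begin{lemma}\label{L-scale}\mbox{}
\begin{enumerate}
\item In any ledger, the debts $m$ and $m'$ at the beginning and at the end of a traversal of $\Scale(r,\lambda,Z)$ lie in~$B_4$. If register~$r$ of~$m$ is~$\rho$, then $m'$ is obtained from~$m$ by changing this register to $\lambda\rho$ and subtracting $\rho\bar z$ from the output part, for some $\bar z\in\conv Z$.
\item Conversely, let $m=\langle s,a,b,0;o\rangle$ and $m'=\langle s',a',b',0;o'\rangle$ be related in this way, where $s,a,b>0$, $o\in[0,s]^k$ and $o'\in[0,s']^k$. Then a ledger can be continued through the gadget from $m$ to~$m'$, with all debts outside the sinks lying in~$B$.
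\end{enumerate}
\end{lemma}

\begin{proof}
The first and last checks give $m,m'\in B_4$. The debt at the third vertex is $m-\alpha(e_r-\gamma e_4)$ for some $\alpha\ge0$. The check there forces $\alpha=\rho$, so register~$4$ now holds $\gamma\rho$. The fourth vertex subtracts $\sum_z\alpha_z(\gamma e_4-\lambda e_r+\langle0,0,0,0;z\rangle)$, where $\alpha_z\ge0$. The last check forces $\sum_z\alpha_z=\rho$. This proves the first part.

For the second part, make these payments, with $\sum_z\alpha_zz=\rho\bar z$. The debt at the third vertex has nonnegative registers, mass at least $\gamma s\ge s/2$, and output part~$o$. It thus lies in~$B_r$. Clearly $m,m'\in B_4$.
\end{proof}

\subsection{Challenging a debt}

Let $\varphi(x)=(1,x,x^2)$. We write $\langle s\varphi(x),0;o\rangle$ for $\langle s,sx,sx^2,0;o\rangle$. For a rational $x_0\in(0,1]$ and a finite set $P$ of primes, let
\[ X(x_0,P) \;=\; \{\,x_0/n \mid n\ge1 \text{ is an integer all of whose prime factors are in } P\,\}\;. \]
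For $X=X(x_0,P)$, the gadget $\Challenge(X)$ begins with
\[ \Scale(1,\tfrac12,\{0,1\}^k)\;,\quad \Scale(2,\tfrac12)\;,\quad \Scale(3,\tfrac12)\;, \]
and then enters a loop. The loop starts with a check for the cone $D=\{\langle s,a,b,0;0\rangle \mid s\ge a\ge b\ge0\}$. The check is followed by a vertex of player~$0$. There she may move to a sink whose cost is the multiple of $\langle\varphi(x_0),0;0\rangle$ of mass~$1$. She may also choose a prime $p\in P$, pass through
\[ \Scale(1,\tfrac1{2p^2})\;,\quad \Scale(2,\tfrac1{2p})\;,\quad \Scale(3,\tfrac12)\;, \]
and return to the start of the loop. No edge leaves the gadget.

\begin{lemma}\label{L-challenge}\mbox{}
\begin{enumerate}
\item In any ledger, if $\Challenge(X)$ is entered with debt $\langle s,a,b,w;o\rangle$, then $w=0$ and $(s,a,b)$ is a finite nonnegative combination of vectors $\varphi(x)$ with $x\in X\cup\{0\}$.
\item Conversely, let $s>0$, $x\in X$ and $o\in[0,s]^k$. A ledger that enters the gadget with debt $\langle s\varphi(x),0;o\rangle$ can be continued so that all debts outside the sinks lie in~$B$, and so that after finitely many moves all nonzero debts are at sinks.
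\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{L-scale}, $w=0$ and the loop is reached with $v=\frac12(s,a,b)$ in the first three registers. The branch of~$p$ multiplies these registers by the matrix $A_p=\operatorname{diag}(\frac1{2p^2},\frac1{2p},\frac12)$. Thus
\[ v \;=\; \alpha\,\varphi(x_0)+\sum_{p\in P}A_p^{-1}v_p\;, \]
where $\alpha\ge0$ and $v_p$ is the content of these registers when the branch of $p$ returns to the start of the loop. Note that $A_p^{-1}\varphi(x)=2p^2\varphi(x/p)$.

Expanding $N$ times, we write $v$ as a nonnegative combination of vectors $\varphi(x)$ with $x\in X$, plus a remainder $(s_N,a_N,b_N)$. The remainder is a sum of terms $A_{p_1}^{-1}\cdots A_{p_N}^{-1}v'$, in which $v'$ has passed the check for~$D$. Hence $0\le b_N\le a_N\le2^{-N}s_N$, and also $s_N\le s$. The remainder is therefore within $2^{-N}s$ of $s_N\varphi(0)$ in each coordinate. It follows that $v$ lies in the closure of the convex cone generated by $\varphi(X\cup\{0\})$. This cone is closed, since $\varphi(X\cup\{0\})$ is a compact set of vectors with first coordinate~$1$.

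For the second part, use $\bar z=o/s$ in the first scaling gadget. This clears the output part. Write $x=x_0/n$, and choose the prime factors of~$n$ one at a time, sending the whole debt to the chosen branch. The branch of $p$ replaces $x$ by~$px$. The check for~$D$ is passed, as $x\le1$ throughout. When $x=x_0$, send the whole debt to the sink.
\end{proof}

\section{Reducing counter games to MPGs}\label{S-counter}

A \emph{counter game} $\cM$ has a finite set of states, an initial state, and counters $\kappa_1,\ldots,\kappa_\ell$ that are initially~$0$. A \emph{choice state} belongs to one of the players and has one or more unguarded transitions. A \emph{test state} has two transitions, guarded by $\kappa_j=0$ and by $\kappa_j>0$, for some~$j$. We assign test states to player~$0$. A transition changes at most one counter, by $\pm1$, and it may decrement $\kappa_j$ only if it is guarded by $\kappa_j>0$. A transition may be marked as a \emph{penalty}, and it may \emph{release} a digit $g\in\{0,1\}^k$. (If $k=0$, the digit is empty.)

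A \emph{run} is a sequence of consecutive transitions from the initial state that respects the guards. Player~$0$ \emph{wins} an infinite run if it contains infinitely many releases, or if its penalties have density~$0$. If it releases infinitely many digits $g_1,g_2,\ldots$, its \emph{output} is $\sum_t2^{-t}g_t$.

Choose distinct primes $p_1,\ldots,p_\ell$ and a prime $p_0>2\max_{j\ge1} p_j$, and let $P=\{p_0,\ldots,p_\ell\}$. A finite run~$\pi$ of $t$ transitions that ends with counter values $\kappa_1,\ldots,\kappa_\ell$ is encoded by
\[ x_\pi \;=\; p_0^{-t}\,p_1^{-\kappa_1}\cdots p_\ell^{-\kappa_\ell}\;. \]
A transition $\delta$ divides this number by a constant $\nu_\delta\in\{p_0,\,p_0p_j,\,p_0/p_j\}$, and $\nu_\delta>2$. Let $X_\delta$ be $X(1,P)$ if $\delta$ is unguarded, $X(1,P\setminus\{p_j\})$ if its guard is $\kappa_j=0$, and $X(1/p_j,P)$ if its guard is $\kappa_j>0$. The guard of~$\delta$ holds after~$\pi$ if and only if $x_\pi\in X_\delta$. We let $\rel(\pi)$ be the number of releases in~$\pi$.

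The normalized $(k+4)$-MPG $G(\cM)$ has a vertex for each state, with the same owner. A transition~$\delta$ from $q$ to~$q'$ becomes a path from $q$ to $q'$ that consists of:
\begin{enumerate}
\item A vertex $v_\delta$ of player~$1$, with an extra edge into a copy of $\Challenge(X_\delta)$.
\item The gadgets $\Scale(2,1/\nu_\delta)$ and $\Scale(3,1/\nu_\delta^2)$.
\item If $\delta$ releases $g$, also the gadgets $\Scale(1,\frac12,\{g/2\})$, $\Scale(2,\frac12)$ and $\Scale(3,\frac12)$.
\end{enumerate}
The state vertices and these paths form the \emph{main line}. The edges on the paths of non-penalty transitions cost~$e_1$. All other edges, except the loops of the sinks, are penalty edges. The paths have bounded length, so along the main line the penalty edges have density~$0$ if and only if the penalty transitions do. By Lemma~\ref{L-scale}, the path of~$\delta$ changes a debt $\langle s\varphi(x),0;o\rangle$ at~$v_\delta$ into
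\begin{equation}\label{E-step}
\langle s\,\varphi(x/\nu_\delta),0;\,o\rangle \quad\text{if $\delta$ releases nothing,}\qquad
\langle \tfrac s2\,\varphi(x/\nu_\delta),0;\,o-\tfrac s2g\rangle \quad\text{if $\delta$ releases $g$.}
\end{equation}
The initial vertex is the initial state. For $y\in[0,1]^k$, the \emph{target} is
\[ \tar(y)\;=\;\tfrac13\langle1,1,1,0;y\rangle\;. \]
It has mass $1$. If $k=0$, it is simply the vector $(\frac13,\frac13,\frac13,0)$, which we denote by $\tar$.

\subsection{From the counter game to the MPG}

\begin{lemma}\label{L-complete}
Let $\sigma'$ be a deterministic winning strategy of player~$0$ in $\cM$. Suppose that $k=0$, or that every infinite run consistent with~$\sigma'$ has infinitely many releases and output~$y$. Then $\tar(y)$ is achievable in $G(\cM)$. If $k=0$, then $\sigma'$ computes a strategy that achieves it.
\end{lemma}

\begin{proof}
We define a ledger that starts with $\tar(y)$. At a state of player~$0$, the whole debt is sent along the transition prescribed by~$\sigma'$, or along the enabled transition if this is a test state. Along the path of a transition we follow~\eqref{E-step}. After a run $\pi$ consistent with~$\sigma'$, the debt is then $\langle s\varphi(x_\pi),0;o\rangle$, where $s=\frac13 2^{-\rel(\pi)}$ and
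\[ o\;=\;\tfrac13\Bigl(y-\sum_{t\le\rel(\pi)}2^{-t}g_t\Bigr)\;\in\;[0,s]^k\;. \]
The inclusion holds because $\pi$ extends to a run with output $y$. Lemma~\ref{L-scale}(2) thus applies to each scaling gadget. Only enabled transitions receive a nonzero debt, so Lemma~\ref{L-challenge}(2) continues the ledger into each challenge. If $k=0$, all debts are rational and are computable from~$\sigma'$.

We verify the assumption of Lemma~\ref{L-converse}. Each vector $m(h)/|m(h)|$ is either the cost of a sink or a vector of mass~$1$ in~$B$, so these vectors are bounded. Fix~$\tau$. A play that leaves the main line reaches a sink, and from then on $m(h_N)/|m(h_N)|=\out$. At most one play with nonzero debts stays on the main line forever, as $\sigma'$ and~$\tau$ are deterministic. If it contains infinitely many releases, then the masses of its debts tend to~$0$, and so it has probability~$0$.

Otherwise $k=0$, and the penalties have density~$0$ since $\sigma'$ is winning. The outcome of this play is thus~$e_1$. After the last release, register~$1$ is a positive constant. The other registers tend to~$0$, as $x_\pi$ does. Hence $m(h_N)/|m(h_N)|\to e_1$, as required.
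\end{proof}

\subsection{From the MPG to the counter game}

Suppose now that $\sigma$ achieves $\tar(y)$ in $G(\cM)$, and let $m$ be the ledger given by Lemma~\ref{L-ledger}. Let $\pi$ be a finite sequence of consecutive transitions from the initial state. We do not assume that it respects the guards. Let $h_\pi$ be the corresponding history on the main line, which ends at a state vertex. Let $\mu'(\pi)$ be the product of the probabilities that $\sigma$ gives to the moves of player~$0$ in~$h_\pi$ \emph{at state vertices only}. If $\mu'(\pi)=0$, then $m(h_\pi)=0$.

\begin{lemma}\label{L-shape}
If $\mu'(\pi)>0$, then $\pi$ is a run, and
\[ m(h_\pi)=\langle s_\pi\varphi(x_\pi),0;o_\pi\rangle\;,\quad\text{where}\quad s_\pi=\tfrac13\,2^{-\rel(\pi)}\mu'(\pi) \quad\text{and}\quad o_\pi\in[0,6s_\pi]^k\;. \]
\end{lemma}

\begin{proof}
The claim holds for the empty run. Assume that it holds for $\pi$, and let $x=x_\pi$. For each transition~$\delta$ from the current state, consider the debt $m(h_\pi v_\delta)$. By Lemma~\ref{L-challenge}(1), its fourth register is~$0$, and its first three registers form a nonnegative combination of vectors $\varphi(x')$ with $x'\in X_\delta\cup\{0\}$. If the state belongs to player~$0$, these combinations add up to $s_\pi\varphi(x)$. If it belongs to player~$1$, each of them equals $s_\pi\varphi(x)$. Now,
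\[ \sum_i\alpha_i\varphi(x_i)=s_\pi\varphi(x) \quad\Longrightarrow\quad \sum_i\alpha_i(x_i-x)^2=s_\pi(x^2-2x^2+x^2)=0\;. \]
So every $x'$ that appears with a positive coefficient equals~$x$. Thus $m(h_\pi v_\delta)=\langle s_\delta\varphi(x),0;o_\delta\rangle$ for some $s_\delta\ge0$ and $o_\delta$. As $x\ne0$, we can have $s_\delta>0$ only if $x\in X_\delta$, that is, only if $\delta$ is enabled.

The masses of debts are the weights of their histories. Comparing the masses of $m(h_\pi)$ and $m(h_\pi v_\delta)$ gives $s_\delta=s_\pi\,\mu'(\pi\delta)/\mu'(\pi)$. If $\mu'(\pi\delta)>0$, then $\pi\delta$ is thus a run, and~\eqref{E-step} gives the formula for its debt. This debt lies in~$B$ by Lemma~\ref{L-scale}(1), and its mass is at most $3s_{\pi\delta}$. This gives the bound on the output part.
\end{proof}

By Lemma~\ref{L-shape}, the probabilities used by $\sigma$ at the state vertices define a randomized strategy~$\sigma'$ of player~$0$ in~$\cM$, under which a run $\pi$ has weight $\mu'(\pi)$. We call $\sigma'$ the \emph{induced} strategy. It is computable from~$\sigma$.

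\begin{lemma}\label{L-wins}
The induced strategy wins $\cM$ with probability $1$ against every deterministic strategy of player~$1$.
\end{lemma}

\begin{proof}
Suppose that it loses with positive probability against $\tau'$. Then for some integer~$R$, the infinite runs that have at most~$R$ releases, and penalties of positive upper density, have positive probability under $\sigma'$ and~$\tau'$. By inner regularity, there is a closed set $C$ of such runs, all consistent with~$\tau'$, whose probability is some $\varepsilon>0$.

Let $\tau$ be the strategy in $G(\cM)$ that follows $\tau'$ and never leaves the main line. Let $C_N$ be the set of prefixes of length~$N$ of the runs in~$C$. Under $\sigma$ and~$\tau$, the probability that the play begins with~$h_\pi$ for some $\pi\in C_N$ is
\[ \sum_{\pi\in C_N}|m(h_\pi)| \;\ge\; \tfrac13\,2^{-R}\sum_{\pi\in C_N}\mu'(\pi) \;\ge\; \tfrac13\,2^{-R}\varepsilon\;, \]
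by Lemma~\ref{L-shape}. These events decrease with~$N$. As $C$ is closed, a play in their intersection stays on the main line forever and follows a run of~$C$. By~\eqref{E-mass}, we get $|\out|>1$ with positive probability, contradicting Lemma~\ref{L-ledger}.
\end{proof}

\begin{lemma}\label{L-mean}
Suppose that player~$1$ has no states in $\cM$ and that all transitions are penalties. Then, under the induced strategy, there are almost surely infinitely many releases, and the expected output is~$y$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{L-wins}. At a state vertex, the output part of the debt is split among the transitions. By~\eqref{E-step}, a transition $\delta$ that releases $g$ after the run $\pi$ then subtracts $\frac13\mu'(\pi\delta)\,2^{-\rel(\pi\delta)}g$ from its share. By induction on~$N$,
\[ y \;=\; \sum_{\pi}\Bigl(\,3o_\pi+\mu'(\pi)\sum_{t\le\rel(\pi)}2^{-t}g_t(\pi)\Bigr)\;, \]
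where $\pi$ ranges over the runs of length $N$ with $\mu'(\pi)>0$, and $g_t(\pi)$ is the $t$-th digit released in~$\pi$. By Lemma~\ref{L-shape}, each coordinate of $\sum_\pi o_\pi$ lies between $0$ and $2\sum_\pi\mu'(\pi)2^{-\rel(\pi)}$. By the first claim and bounded convergence, this bound tends to~$0$, and the remaining sum tends to the expected output.
\end{proof}

\section{Reducing \texorpdfstring{$\Pi^0_3$}{Pi-0-3} games to strategy recovery}\label{S-pi3}

In this section $k=0$, and there are no releases. Given an effective $\Pi^0_3$ game $\Gamma_f$, we construct a counter game~$\cM_f$. It stores a string~$\alpha$, has a special counter~$\kappa$, and repeats the following round forever.
\begin{enumerate}
\item The player whose turn it is in $\Gamma_f$ appends a bit to $\alpha$. The machine computes $j=f(\alpha)$.
\item As long as player~$1$ wishes, the machine idles and then increments $\kappa$. Each such iteration takes between $j+1$ and $A(j+1)$ transitions, where $A$ is a constant.
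\item While $\kappa>0$, the machine decrements $\kappa$, using a single transition. This is the only penalty transition.
\end{enumerate}
Counter machines can compute every computable function~\cite{Minsky67}, so $\cM_f$ can be constructed from a program for~$f$. Idling is done by moving $j$ from one counter to another and back.

\begin{lemma}\label{L-density}
If a player has a winning strategy in $\Gamma_f$ from a string $\alpha$, then this player has a deterministic winning strategy in $\cM_f$ after any finite run in which the bits chosen so far form~$\alpha$.
\end{lemma}

\begin{proof}
The player chooses bits as in $\Gamma_f$. Consider first player~$0$. If player~$1$ stays in step~2 forever, there are only finitely many penalties. Otherwise $j\to\infty$. For each $J$, from some round on, every penalty is preceded by its own iteration of step~2, of length at least~$J$. The upper density of the penalties is thus at most $1/J$ for every~$J$, and player~$0$ wins.

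Player~$1$, in addition to choosing bits, performs exactly $N$ iterations in step~2, where $N$ is the length of the run at the beginning of this step. Since he wins $\Gamma_f$, some value of $j$ occurs in infinitely many rounds. At the end of each such round there have been at least $N$ penalties, in a run of length at most $(2+A(j+1))N+O(1)$. The upper density of the penalties is therefore positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-games}]
If player~$0$ wins $\Gamma_f$, then $\tar$ is achievable in $G(\cM_f)$, by Lemmas~\ref{L-density} and~\ref{L-complete}. If she does not, then player~$1$ wins $\Gamma_f$ by determinacy. He then wins $\cM_f$, and $\tar$ is not achievable by Lemma~\ref{L-wins}. Subtracting $\tar$ from all costs turns the target into~$0$. The second statement follows from Lemma~\ref{L-known}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-recover}]
Consider the following game $\Gamma$. A number $n$ is named by playing $1^n0$, while the bits of the opponent are ignored. A player who never finishes naming a number loses. First, player~$1$ names a number~$n$. Next, player~$0$ uses one bit to claim either that $n\notin\WF$ or that $n\in\WF$. In the first case she becomes the \emph{builder}, and in the second case he does. The builder wins if and only if he or she then names an infinite sequence of numbers that forms a path of~$T_n$.

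The winning condition is a Boolean combination of effective $\Pi^0_2$ conditions, so $\Gamma=\Gamma_f$ for some computable~$f$. Player~$0$ has a winning strategy after a true claim, and player~$1$ has one after a false claim. In particular, player~$0$ wins~$\Gamma$. Let $G'$ be the $6$-MPG constructed from~$\Gamma$ in the proof of Theorem~\ref{T-games}. It has the first two properties by Lemma~\ref{L-known}.

By the same lemma, an optimal strategy of player~$0$ in $G'$ computes a strategy that achieves $\tar$ in $G(\cM_f)$, and hence also the induced strategy~$\sigma'$. To decide whether $n\in\WF$, we simulate~$\cM_f$. On behalf of player~$1$, we name~$n$ and always skip step~2. On behalf of player~$0$, we approximate the probabilities given by~$\sigma'$ until we find a transition of positive probability, and we take it. After finitely many steps she makes a claim, at the end of a run of positive weight. If the claim were false, player~$1$ could follow this run and then win, by Lemma~\ref{L-density}. This would contradict Lemma~\ref{L-wins}. The claim is therefore true, and $\sigma'$ computes~$\WF$.
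\end{proof}

\section{Reducing \texorpdfstring{$\Sigma^1_1$}{Sigma-1-1} sets to reachability games}\label{S-reach}

We begin with the upper bound.

\begin{lemma}\label{L-upper}
The set of vectors achievable in a stochastic reachability game is convex, and is $\Sigma^1_1$ uniformly in the game.
\end{lemma}

\begin{proof}
A convex combination of the weight functions of two strategies is again the weight function of a strategy. For a fixed~$\tau$, reachability probabilities are linear in the weights. This gives convexity.

Let $R_{i,N}(\sigma,\tau)$ be the probability of reaching $t_i$ within $N$ moves. The function $R_{i,N}(\sigma)=\min_\tau R_{i,N}(\sigma,\tau)$ is computable from~$\sigma$ by backward induction. Let $R_i=\sup_NR_{i,N}(\sigma)$. Against any~$\tau$, the target $t_i$ is reached with probability at least~$R_i$. The sets $\{\tau \mid R_{i,N}(\sigma,\tau)\le R_i\}$ are nonempty, closed and decreasing in~$N$, and the space of strategies of player~$1$ is compact. So some $\tau$ attains~$R_i$. Hence $\sigma$ achieves $p$ if and only if
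\[ \forall i\;\;\forall n\;\;\exists N:\quad R_{i,N}(\sigma)>p_i-2^{-n}\;. \]
This condition is arithmetical in $\sigma$ and $p$, so the existence of $\sigma$ is a $\Sigma^1_1$ condition.
\end{proof}

\begin{lemma}\label{L-lottery}
If all transitions of $\cM$ are penalties, we can compute a stochastic reachability game with $d=k+4$ targets, and an injective rational affine map~$\iota$, such that for every $y\in[0,1]^k$ a strategy achieves $\iota(y)$ in this game if and only if it achieves $\tar(y)$ in $G(\cM)$.
\end{lemma}

\begin{proof}
Let $L(m)=\frac{1-\eta}{d}(1,\ldots,1)+\eta m$. For a small enough rational $\eta>0$, the map $L$ sends the cost of every sink, and every vector $\tar(y)$ with $y\in[0,1]^k$, to a probability vector. Replace each sink of cost~$m$ by a chance vertex that moves to~$t_i$ with probability $L(m)_i$. Let $\iota(y)=L(\tar(y))$.

In $G(\cM)$, every play that does not reach a sink has an outcome of mass~$2$. Thus $\sigma$ achieves $\tar(y)$ if and only if, for every~$\tau$, a sink is reached almost surely and its expected cost is exactly $\tar(y)$. As the coordinates of $\iota(y)$ sum to~$1$, this is also the condition for achieving $\iota(y)$ in the new game.
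\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-reach}]
Let $T$ be a computable tree over $\{0,1\}^k\times\NN$. In the counter game $\cM_T$, all states belong to player~$0$ and all transitions are penalties. The machine stores a finite sequence, which is initially empty. In each round, player~$0$ chooses a digit~$g$, and chooses a number~$n$ by incrementing a counter for as long as she wishes. The machine appends $(g,n)$ to the sequence. If the result is in~$T$, it releases~$g$ and starts a new round. Otherwise it loops forever. The winning runs are those with infinitely many releases, and they correspond to the infinite paths of~$T$. By Lemma~\ref{L-lottery}, it is enough to analyze $G(\cM_T)$.

Let first $k=0$. An infinite path of $T$ computes a strategy that achieves $\tar$, by Lemma~\ref{L-complete}. Conversely, suppose that $\sigma$ achieves $\tar$. By Lemma~\ref{L-mean}, every finite run $\pi$ with $\mu'(\pi)>0$ has an extension of positive weight with one more release. Using $\sigma$, we can enumerate the runs of positive weight until we find such an extension. Repeating this computes an infinite path of~$T$. This proves part~2. Applying it to the trees $T_n$ reduces the complement of $\WF$ to achievability with four targets. Further targets can be added with threshold~$0$. Together with Lemma~\ref{L-upper}, this proves part~1.

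In part~3, the ``if'' direction follows from Lemma~\ref{L-upper}. For the other direction, let $T$ represent the convex set~$S$ as in Theorem~\ref{T-classical}(3). If $y\in S$, then $\tar(y)$ is achievable by Lemma~\ref{L-complete}. If $\tar(y)$ is achievable, then by Lemma~\ref{L-mean} we have $y=\EE[Y]$, for a random vector~$Y$ that lies in~$S$ almost surely. This implies $y\in S$, even though $S$ need not be closed. Indeed, let $H$ be the smallest affine subspace that contains $Y$ almost surely, and note that $y\in H$. If $y\notin S$, then some nonconstant affine function on~$H$ is nonnegative on the convex set $S\cap H$ and vanishes at~$y$. It then vanishes at~$Y$ almost surely, contradicting the minimality of~$H$.
\end{proof}

\section{Some examples}\label{S-examples}

Applying Theorem~\ref{T-reach}(2) to the tree of Theorem~\ref{T-classical}(2), we get a reachability game with four targets and a rational vector that is achievable, but not by any hyperarithmetic strategy.

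Let $A\subseteq[0,1]$ be a $\Sigma^1_1$ set that is not Borel, and let $S=\conv\{(t,t^2) \mid t\in A\}$. Every point of~$S$ is a convex combination of three of these points, so $S$ is $\Sigma^1_1$. It is not Borel, as $(t,t^2)\in S$ if and only if $t\in A$. By Theorem~\ref{T-reach}(3), there is a finite reachability game with six targets whose set of achievable vectors is not Borel.

Our last example separates MPGs from reachability games. Given an oracle Turing machine, consider the following game, played with the conventions used in the proof of Theorem~\ref{T-recover}. Player~$0$ names a halting computation of the machine, including the answers of the oracle. She loses if it is not a valid computation, and wins if it is valid and makes no queries. Otherwise player~$1$ selects one of the queries. Its answer is read as a claim about membership in~$\WF$, and the builder has to name a path as before. This is an effective $\Pi^0_3$ game, and player~$0$ wins it if and only if the machine halts with oracle~$\WF$.

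\begin{proof}[Proof of Corollary~\ref{C-strict}]
In a discounted game with rational data, with or without chance vertices, the worst expected discounted value of each cost is a computable function of~$\sigma$, as it is uniformly approximated by finite horizons. The space of strategies is effectively compact, so achievability is in~$\Pi^0_1$. By Theorem~\ref{T-reach}(1), achievability for reachability objectives has the Turing degree of~$\WF$, which is strictly higher. By the last example and Theorem~\ref{T-games}, achievability for $4$-MPGs computes the halting problem relative to~$\WF$, which is higher still.
\end{proof}

\section{Concluding remarks and open problems}\label{S-concl}

We showed that in a finite MPG with several expected costs, the values of all vertices and an optimal strategy of the opponent may be trivial, while every optimal strategy of player~$0$ is not even hyperarithmetic.

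For one cost function, Dorfman and Zwick~\cite{DZ26} show that recovery is no easier when all values are~$0$. This part of their theorem does not carry over. If $0\in\val_G(v)$ for \emph{every} vertex~$v$, then for every $\lambda\ge0$ all values of the ordinary MPG with costs $\lambda\cdot c$ are at most~$0$. The hyperplane separation strategy of Chatterjee and Velner~\cite{CV13}, which is deterministic and computable, then achieves~$0$. In the game of Theorem~\ref{T-recover}, the vector $0$ belongs to the values of all vertices except the two sinks of costs $\beta\pm\Delta$.

We do not have a matching upper bound for Theorem~\ref{T-games}. Directly from its definition, achievability for $d$-MPGs is in~$\Sigma^1_2$. Does it reduce to deciding the winner of an effective $\Pi^0_3$ game? We also do not know whether Theorem~\ref{T-games} and the $\Sigma^1_1$-hardness in Theorem~\ref{T-reach} hold with three objectives, or how many cost functions are needed in Theorem~\ref{T-recover}.

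\begin{thebibliography}{99}

\bibitem{APS90} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58(5), 1990.

\bibitem{AM09} D.~Andersson and P.~B. Miltersen. The complexity of solving stochastic games on graphs. In \emph{Proc.\ ISAAC}, 2009.

\bibitem{ACKWW20} P.~Ashok, K.~Chatterjee, J.~K\v{r}et\'{\i}nsk\'y, M.~Weininger, and T.~Winkler. Approximating values of generalized-reachability stochastic games. In \emph{Proc.\ LICS}, 2020.

\bibitem{Blass72} A.~Blass. Complexity of winning strategies. \emph{Discrete Mathematics}, 3, 1972.

\bibitem{BBFK06} T.~Br\'azdil, V.~Bro\v{z}ek, V.~Forejt, and A.~Ku\v{c}era. Stochastic games with branching-time winning objectives. In \emph{Proc.\ LICS}, 2006.

\bibitem{BF16} R.~Brenguier and V.~Forejt. Decidability results for multi-objective stochastic games. In \emph{Proc.\ ATVA}, 2016.

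\bibitem{CV13} K.~Chatterjee and Y.~Velner. Hyperplane separation technique for multidimensional mean-payoff games. In \emph{Proc.\ CONCUR}, 2013. arXiv:1210.3141.

\bibitem{CFKSW13} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, and C.~Wiltsche. On stochastic games with multiple objectives. In \emph{Proc.\ MFCS}, 2013.

\bibitem{CKSW13} T.~Chen, M.~Kwiatkowska, A.~Simaitis, and C.~Wiltsche. Synthesis for multi-objective stochastic games: An application to autonomous urban driving. In \emph{Proc.\ QEST}, 2013.

\bibitem{Davis64} M.~Davis. Infinite games of perfect information. In \emph{Advances in Game Theory}. Princeton University Press, 1964.

\bibitem{DZ26} D.~Dorfman and U.~Zwick. Strategy recovery for Mean-Payoff Games is as hard as solving them from scratch. arXiv:2610.25188, 2026.

\bibitem{EGL85} S.~Even, O.~Goldreich, and A.~Lempel. A randomized protocol for signing contracts. \emph{Communications of the ACM}, 28(6), 1985.

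\bibitem{Fearnley26} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{Mamino17} M.~Mamino. Strategy recovery for stochastic mean payoff games. \emph{Theoretical Computer Science}, 675, 2017.

\bibitem{Minsky67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Monniaux19} D.~Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. \emph{Acta Informatica}, 56(4), 2019.

\bibitem{Moschovakis09} Y.~N. Moschovakis. \emph{Descriptive Set Theory}, second edition. American Mathematical Society, 2009.

\bibitem{Rogers67} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{VCDHRR15} Y.~Velner, K.~Chatterjee, L.~Doyen, T.~A. Henzinger, A.~Rabinovich, and J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. \emph{Information and Computation}, 241, 2015.

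\end{thebibliography}

\end{document}
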